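\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oB}{\overline{B}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\sO}{\mathrm{O}^*}
\DeclareMathOperator{\av}{av}
\newcommand{\proofref}[1]{\hfill\hbox{(Proof in Section~\ref{#1})}}

\begin{document}

\title{Single-Sensor Status Update Control with Partial Battery State Information: Strong NP-Hardness and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge node commands an energy harvesting sensor over a packet-drop channel and learns the battery level only from the updates that arrive.
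We study the complexity of minimizing the average on-demand age of information in this model.
The i.i.d.\ energy arrival distribution and the channel success probability are part of the input, and the input size $N$ counts the battery capacity and the age cap in unary.
Call a policy $\epsilon$-optimal if its cost is at most $(1+\epsilon)g^*+\epsilon$, where $g^*$ is the optimum.
We prove that, unless $\mathrm{P}=\mathrm{NP}$, no algorithm finds an $\epsilon$-optimal deterministic stationary or periodic policy in time polynomial in $N$ and $1/\epsilon$.
This holds even if every slot has a request and all numbers in the input are polynomially bounded.
The hard instances have an inverse-polynomial success probability and encode a graph in the sizes of the energy arrivals.
Conversely, for every instance, an $\epsilon$-optimal periodic policy can be found in time $N^{\mathrm{poly}(1/\epsilon)}$.
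The problem thus has a polynomial-time approximation scheme in this sense, but no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\begin{IEEEkeywords}
Age of information, approximation scheme, energy harvesting, NP-hardness, partial battery state information.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The age of information (AoI) measures how long ago the newest available status update was generated~\cite{kaul,survey}.
When the updates come from an energy harvesting sensor, keeping this age small means deciding when to spend a limited and random supply of energy.
The difficulty of this decision depends on the battery state information (BSI) of the controller, which may be exact (eBSI), partial (pBSI), or absent.

The eBSI case is well understood.
Threshold policies are optimal in the basic finite-battery models~\cite{bacinoglu,arafa}.
The on-demand version of~\cite{hatami2021,hatami2022} is, for one sensor, a small Markov decision process (MDP) that linear programming solves in polynomial time.
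In the pBSI case, introduced in~\cite{hatami2021}, the controller is an edge node that sees the battery level only inside the updates it receives.
Hatami, Leinonen, and Codreanu~\cite{hatami2023} treated the noiseless channel by truncating a belief space.
Wu, Yang, Chen, Chen, and Wang~\cite{wu} reduced the noiseless problem to a smaller MDP by means of a statistic called the inferred pBSI.
On a packet-drop channel, however, a failed command may mean either an empty battery or a lost packet, and the whole history of failures becomes relevant.
For this general problem, they proposed the low-complexity current-next (CN) policy and found it to be near optimal in simulations.

This leaves open whether low complexity and provable optimality can be had together on a packet-drop channel.
General partially observable MDPs are intractable~\cite{pt}, and their average cost cannot even be approximated~\cite{madani}.
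These results rely on freely designed transition matrices, whereas the hidden state here is a single buffer with i.i.d.\ input.
Known hardness results for AoI, such as~\cite{he}, rely on many competing sources.
We are not aware of a hardness result for the single-sensor pBSI problem, or of a polynomial-time approximation scheme for its packet-drop version.

This paper gives both. Its contributions are the following.

(1) The general single-sensor pBSI problem is strongly NP-hard (Theorem~\ref{th:hard}).
More precisely, it is NP-hard to find a deterministic stationary or periodic policy whose cost is within an inverse polynomial of the optimum.
The reduction uses a designed arrival distribution and an inverse-polynomial success probability.
It does not cover a fixed success probability, or Bernoulli or Poisson arrivals.

(2) For every fixed $\epsilon>0$, a policy of cost at most $(1+\epsilon)g^*+\epsilon$ can be found in time polynomial in the battery capacity, the age cap, and the bit length of the probabilities (Theorem~\ref{th:ptas}).
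The degree of the polynomial depends only on $\epsilon$.
No restriction is placed on the i.i.d.\ arrival distribution, the request probability, or the success probability.

Several tools are borrowed.
The reduction starts from the Motzkin--Straus theorem~\cite{ms}, and it encodes a graph by a set of distances, as in the hardness proof for circulant graphs in~\cite{cgv}.
The new step is to realize the resulting quadratic form as the difference between the overflow cost and the storage benefit of a battery.
The scheme uses the post-update states and the current-next comparison of~\cite{wu}, a backlog-dependent price in the style of~\cite{neely}, and grid-based backups~\cite{lovejoy,pineau}.

Section~\ref{sec:model} describes the model.
Sections~\ref{sec:hard} and~\ref{sec:ptas} present the hardness result and the approximation scheme, and Sections~\ref{sec:hardproof} and~\ref{sec:ptasproof} prove them.
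Section~\ref{sec:end} concludes.

We write $x^+:=\max\{x,0\}$.
For a random sequence $(Y_t)$, $\av Y_t$ denotes the average of $\E Y_t$ over a long initial horizon.
Relations between such averages are understood up to terms that vanish as the horizon grows.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Requests, Commands, and Updates}

We use the single-sensor model of~\cite{wu}.
It is driven by three independent i.i.d.\ sequences.
The requests $R_t$ are Bernoulli with mean $\eta>0$.
The channel states $\hat H_t$ are Bernoulli with mean $\xi>0$.
The energy arrivals $E_t\in\{0,\dots,\oB\}$ have mean $\lambda$, where $\oB$ is the battery capacity.

In slot $t$, the edge node chooses a command $A_t\in\{0,1\}$ with $A_t\le R_t$.
The transmission indicator is $M_t:=A_t1\{B_t\ge1\}$, the success indicator is $H_t:=M_t\hat H_t$, and
\[
B_{t+1}=\min\{B_t-M_t+E_t,\oB\}.
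\]
A success delivers the \emph{report} $B_t-1$.
A failure does not reveal its cause.
A \emph{cycle} consists of the slots after one success, up to and including the next.
The system starts with a success in slot $0$ whose report is $0$.

\subsection{Freshness of Response}

The age of the cached status is $\Delta_{t+1}=1$ if $H_t=1$, and $\Delta_{t+1}=\Delta_t+1$ otherwise.
With the age cap $\oD$, the cost of slot $t$ and the cost of a policy $\pi$ are
\[
c_t:=R_t\min\{\Delta_{t+1},\oD\},\qquad g(\pi):=\limsup\av c_t.
\]
Let $g^*$ be the infimum of $g$ over all causal, possibly randomized, policies of the edge node.

\subsection{Problem Formulation}

The pBSI consists of the last report, the age, and the set of ages at which commands have failed in the current cycle.
A deterministic policy is \emph{periodic} with period $Q$ if $A_t$ is a function of $R_t$, the pBSI, and $t\bmod Q$.
The case $Q=1$ gives the stationary policies of~\cite{wu}.
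An algorithm outputs such a policy as $Q$, in unary, together with a program that evaluates this function in time polynomial in the lengths of the program and its argument.

An instance consists of $\oB$, $\oD$, and the rational numbers $\eta$, $\xi$, and $P\{E_t=e\}$.
Its size $N$ is $\oB+\oD$ plus the bit length of these numbers.

\begin{problem}\label{pb}
Given an instance and $\epsilon\in(0,1)$, find a periodic policy that is \emph{$\epsilon$-optimal}, meaning that $g(\pi)\le(1+\epsilon)g^*+\epsilon$.
\end{problem}

Since $g^*\ge\eta$, the guarantee is a purely relative one whenever $\eta$ is bounded away from zero.

\begin{remark}[Hindsight]\label{re:hind}
Given the report of a success in slot $t$, the earlier history has no effect on the future dynamics.
Suppose that, at each success, the edge node is also told $E_s$ and $\hat H_s$ for all $s<t$.
The dynamic programming equations at the successes are unchanged, so this information does not lower the optimal cost.
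The same holds over a finite horizon, or when the behavior within a cycle is restricted to a given family of rules.
\end{remark}

\section{Hardness of the General pBSI Problem}\label{sec:hard}

\begin{theorem}\label{th:hard}
There is an absolute constant $c$ such that Problem~\ref{pb} with $\epsilon=\oD^{-c}$ is NP-hard, even for instances with $\eta=1$ whose probabilities have a common denominator at most $\oD^{c}$.
Hence, unless $\mathrm{P}=\mathrm{NP}$, Problem~\ref{pb} cannot be solved in time polynomial in $N$ and $1/\epsilon$.
\proofref{pf:hard}
\end{theorem}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable version of the inferred pBSI can reduce the general problem, in polynomial time, to an equivalent MDP of polynomial size.
Otherwise, linear programming would solve Problem~\ref{pb}.
\end{remark}

When successes are rare, the edge node must operate the battery blindly for a long time after each one.
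Storing a unit of energy is useful, because a later update is worth more, but it risks overflow.
To first order, both effects are quadratic forms in the lengths of the idle periods between commands.
We choose the arrival sizes so that the difference of the two forms encodes a graph.

\subsection{From Cliques to a Toeplitz Form}

For a function $\Gamma$ on the nonnegative integers and a finitely supported vector $y$ indexed by the integers, let
\[
\Gamma[y]:=\sum_{i,j}y_iy_j\Gamma(|i-j|).
\]

\begin{proposition}\label{pr:kernel}
Let $\mathcal G$ be a graph with at least $k\ge3$ vertices.
One can compute in polynomial time a polynomially bounded integer $m\ge k$ and a function $\Gamma$, with $|\Gamma|\le1$, values that are multiples of $1/(m(k-1))$, and $\Gamma(j)=0$ for $j\ge m$, such that:

(1) If $\mathcal G$ has no $k$-clique, then $\Gamma[y]\ge0$ for all $y\ge0$.

(2) If $\mathcal G$ has a $k$-clique, then $\Gamma[1_{\mathcal S}]\le-1/2$ for some $k$-element set $\mathcal S\subseteq\{1,\dots,m\}$.
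\proofref{pf:hard}
\end{proposition}

\subsection{The Hard Instance}

For $1\le e\le m$, let
\[
\nu_e:=1+\tfrac18\bigl(\Gamma(e-1)-2\Gamma(e)+\Gamma(e+1)\bigr)\in\bigl[\tfrac12,\tfrac32\bigr].
\]
Let $Z:=3m^{c_0}$, where $c_0$ is a sufficiently large absolute integer.
The notation $\sO(\cdot)$ hides factors that are polynomial in $m$ and do not depend on $c_0$.

\begin{definition}\label{df:inst}
The instance associated with $(\mathcal G,k)$ has
\[
\eta=1,\quad \xi=Z^{-110},\quad \oB=13m,\quad \oD=2Z^{12}/3.
\]
Its nonzero arrivals are of three kinds, where $1\le e\le m$:
\begin{align*}
P\{E_t=e\}&=Z^{-3}&&\text{(small)},\\
P\{E_t=5m+e\}&=\nu_eZ^{-7}&&\text{(medium)},\\
P\{E_t=8m\}&=Z^{-8}&&\text{(large)}.
\end{align*}
\end{definition}

A medium and a large arrival together exceed the capacity by exactly $e$.

\subsection{The Blind Control Problem}

A \emph{schedule} is a vector $a\in\{0,1\}^{\oD}$.
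Since $\eta=1$, a periodic policy determines one schedule for each report and each phase $t\bmod Q$ of a success.
It lists the commands at ages $1,\dots,\oD$ when no further success occurs.
The \emph{blind system} under $a$ is
\[
X_{t+1}=(X_t-a_t)^++E_t-L_t,
\]
where $L_t:=((X_t-a_t)^++E_t-\oB)^+$ is the overflow. Let
\[
r(t):=\sum_{i=1}^t(\oD-i)^+,\qquad d(t):=r(t+1)-r(t).
\]
Put $t_0:=\oD/2$ and $\mathcal I:=\{t_0+Z^{11}+1,\dots,t_0+2Z^{11}\}$.
Starting the blind system empty at the first slot of $\mathcal I$, define
\begin{equation}
\Psi(a):=\frac1{t_0}\,\E\sum_{t\in\mathcal I}\bigl(r(t)L_t-d(t)X_{t+1}\bigr).\label{eq:psi}
\end{equation}
Call $a$ \emph{good} if $\Psi(a)\le-Z^{10}/(200k)$.

\begin{proposition}\label{pr:gap}
(1) If $\mathcal G$ has no $k$-clique, then $\Psi(a)\ge-\sO(Z^9)$ for every $a$, so no schedule is good.

(2) If $\mathcal G$ has a $k$-clique, then $\Psi(a^*)\le-Z^{10}/(100k)$ for a schedule $a^*$ that commands in the first $\oB$ and the last $\oB$ slots of $\mathcal I$.
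\proofref{pf:gap}
\end{proposition}

\begin{proposition}\label{pr:decode}
If $\mathcal G$ has a $k$-clique, then every periodic policy with $g(\pi)\le g^*+\xi^3$ has a good schedule.
\proofref{pf:decode}
\end{proposition}

\section{An Approximation Scheme for the General pBSI Problem}\label{sec:ptas}

\begin{theorem}\label{th:ptas}
Problem~\ref{pb} can be solved in time $N^{\mathrm{poly}(1/\epsilon)}$ for every instance.
\proofref{pf:ptas}
\end{theorem}

The scheme distinguishes cases according to
\[
\chi:=\xi\oB\qquad\text{and}\qquad T_0:=\frac1{\xi\min\{\lambda,\eta\}}.
\]
Here $\chi$ is the expected number of successes that a full battery can pay for, and $1/T_0$ bounds the success rate of every policy.
From now on, $\epsilon$ is smaller than a suitable absolute constant.

\subsection{Threshold Policies}

A \emph{threshold policy} assigns an age $\tau_b\le\oD$ to each report $b$.
After the report $b$, it idles at ages below $\tau_b$, and then commands at every request until a success.
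The \emph{greedy policy} has $\tau_b=1$ for all $b$.

\begin{proposition}\label{pr:greedy}
The greedy policy is $\bO(\epsilon)$-optimal in each of the following cases:
(1) $\oD\le\epsilon T_0$; (2) $P\{E_t=0\}=0$; (3) $\chi\le\epsilon^3$; (4) $\lambda\ge\eta(1+\chi)/\epsilon^3$.
\proofref{pf:ptas}
\end{proposition}

\begin{proposition}\label{pr:large}
There is an absolute constant $c_1$ such that, if Proposition~\ref{pr:greedy} does not apply and $\chi\ge\epsilon^{-c_1}$, then an $\bO(\epsilon)$-optimal threshold policy can be found in time polynomial in $N$.
\proofref{pf:large}
\end{proposition}

\subsection{A Coarse Battery Model}

In the remaining case, the system can be restarted cheaply.
We solve a finite-horizon problem in which energy is counted in $\mathrm{poly}(1/\epsilon)$ coarse units.

\begin{proposition}\label{pr:mid}
If Proposition~\ref{pr:greedy} does not apply and $\chi<\epsilon^{-c_1}$, then an $\bO(\epsilon)$-optimal periodic policy can be found in time $N^{\mathrm{poly}(1/\epsilon)}$.
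\proofref{pf:mid}
\end{proposition}

\section{Proofs of Main Results in Section~\ref{sec:hard}}\label{sec:hardproof}

\subsection{Proofs of Theorem~\ref{th:hard} and Proposition~\ref{pr:kernel}}\label{pf:hard}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hard}]
We reduce from the clique problem~\cite{karp}.
All numbers in Definition~\ref{df:inst} are polynomial in the size of $\mathcal G$.
Take $c=32$.
Since $g^*\le\oD$ and $\oD\ge Z^{11}$, a $\oD^{-c}$-optimal policy has cost at most $g^*+\xi^3$.
List its $Q\oB$ schedules and evaluate $\Psi$ on each, by propagating the distribution of $X_t$ in exact arithmetic.
This takes polynomial time.
By Propositions~\ref{pr:gap} and~\ref{pr:decode}, a good schedule is found if and only if $\mathcal G$ has a $k$-clique.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:kernel}]
Let the vertices be $1,\dots,h$, and put $x_v:=v+4h^2v^2+16h^4v^3$.
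A sum of three numbers $x_v$ determines the first three power sums of their indices, and hence the multiset of indices.
Let $\mathcal D:=\{|x_u-x_v|:uv\text{ is an edge}\}$.
Let $\mathcal G'$ be the graph on the integers that joins $i$ and $j$ when $|i-j|\in\mathcal D$.

We claim that a $k$-clique of $\mathcal G'$ yields one of $\mathcal G$.
Translate it to $\{0,z_1,\dots,z_{k-1}\}$ and write $z_i=x_{u_i}-x_{v_i}$, where $u_iv_i$ is an edge.
For $i\ne j$, we have $z_i-z_j=x_u-x_v$ for some edge $uv$.
Thus $\{u_i,v_j,v\}=\{v_i,u_j,u\}$ as multisets.
Since edges have distinct ends, either $u_i=u_j$ and $v_iv_j$ is an edge, or $v_i=v_j$ and $u_iu_j$ is an edge.
Distinct ordered pairs that pairwise agree in a coordinate must all agree in the same coordinate.
The common vertex and the $k-1$ other ends therefore form a clique.

Now set $m:=2k^2x_h$ and
\[
\Gamma(j):=\Bigl(1-\frac jm\Bigr)^+\Bigl(1-\frac1{k-1}-1\{j\in\mathcal D\}\Bigr).
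\]
Exactly $(m-|i-j|)^+$ windows of $m$ consecutive integers contain both $i$ and $j$.
Hence $m\Gamma[y]$ is the sum, over all such windows $\mathcal W$, of
\[
\Bigl(1-\frac1{k-1}\Bigr)\Bigl(\sum_{i\in\mathcal W}y_i\Bigr)^2-\sum_{i,j\in\mathcal W:\,|i-j|\in\mathcal D}y_iy_j.
\]
The Motzkin--Straus theorem~\cite{ms} states that this expression is nonnegative for $y\ge0$ when the graph on $\mathcal W$ has no $k$-clique.
This proves (1).
For (2), let $\mathcal S$ consist of the numbers $x_v$ of a $k$-clique. Then
\[
\Gamma[1_{\mathcal S}]\le k^2-\frac{k^2}{k-1}-k(k-1)\Bigl(1-\frac1{2k^2}\Bigr)\le-\frac12.
\]
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:gap}}\label{pf:gap}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:gap}]
Let $\theta:=Z^{12}/2=3t_0/2$.
From $r(t_0)=\theta t_0-t_0/2$ and $d(t)=\oD-t-1$, we get, for $t\in\mathcal I$,
\begin{equation}
1\le\frac{r(t)}{\theta t_0}\le1+\frac4Z,\qquad 1-\frac7Z\le\frac{d(t)}{t_0}\le1-\frac3Z.\label{eq:weights}
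\end{equation}
For every integer $j$, let
\[
S_0(j):=\sum_{e=1}^m(e-j)^+,\qquad S_1(j):=\sum_{e=1}^m\nu_e(e-j)^+.
\]
For $j\ge0$, we have $S_1(j)-S_0(j)=\Gamma(j)/8$, because the two sides have the same second differences and vanish for $j\ge m$.
Moreover, $S_0$ is convex and $S_1-S_0/2$ is nonincreasing.
For $j,x,x'\ge0$, it follows that
\begin{align}
&S_1(j-x-x')-\tfrac12S_0(j-x)-\tfrac12S_0(j-x')\notag\\
&\quad\ge(S_1-\tfrac12S_0)(j-x-x')-\tfrac12S_0(j)\ge\tfrac18\Gamma(j).\label{eq:key}
\end{align}
Let $\sigma_t:=a_1+\dots+a_t$ and $\sigma_{s,t}:=\sigma_t-\sigma_s$.
For an interval $\mathcal J$ and $y_j:=|\{t\in\mathcal J:\sigma_t=j\}|$,
\begin{equation}
2\sum_{s<t\text{ in }\mathcal J}\Gamma(\sigma_{s,t})=\Gamma[y]-|\mathcal J|\,\Gamma(0).\label{eq:form}
\end{equation}

(1) Split $\mathcal I$ into $Z^6$ blocks of $Z^5$ slots.
Restarting a block from an empty battery does not increase its overflow.
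By Lemma~\ref{le:merge} below, it lowers $\E\sum X_{t+1}$ by $\sO(Z^3)$.
By~\eqref{eq:weights}, it therefore suffices to show that a block started empty satisfies
\begin{equation}
\theta\,\E\sum_tL_t-\Bigl(1-\frac3Z\Bigr)\E\sum_tX_{t+1}\ge-\sO(Z^3).\label{eq:block}
\end{equation}
All sums in this part range over the block.

Let $Y_t$ be the blind system fed only by the small arrivals, so that $Y_t\le X_t$.
Put $Y_s^-:=(Y_s-a_s)^+$, and let $E_{s,t}$ be the total of the small arrivals strictly between $s$ and $t$.
The pair $(Y_s^-,E_{s,t})$ is independent of $(E_s,E_t)$.

We first bound the overflow.
Suppose that $\{E_s,E_t\}=\{5m+e,8m\}$ and that the block has no other medium or large arrival.
By energy balance, the overflow in slots $s,\dots,t$ is at least $(e+Y_s^-+E_{s,t}-\sigma_{s,t})^+$.
These events are disjoint for different $(s,t,e)$.
Given the small arrivals, another medium or large arrival occurs with probability $\sO(Z^{-2})\le3/Z$.
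Since $2\theta Z^{-15}=Z^{-3}$,
\begin{equation}
\theta\,\E\sum_tL_t\ge\frac{1-3/Z}{Z^3}\sum_{s<t}\E S_1(\sigma_{s,t}-Y_s^--E_{s,t}).\label{eq:over}
\end{equation}

We next bound the storage.
The paths $X$ and $Y$ differ with probability $\sO(Z^{-2})$, so replacing $X$ by $Y$ changes $\E\sum X_{t+1}$ by $\sO(Z^3)$.
We count the units of $Y_{t+1}$ by their arrival slots, in two ways.
Consider an arrival of size $e$ in slot $s<t$.
While some of it remains, every command transmits a unit.
If the oldest units are sent first, at most $(e+Y_s^--\sigma_{s,t})^+$ of its units remain in $Y_{t+1}$.
If the newest are sent first, at most $(e+E_{s,t}-\sigma_{s,t})^+$ remain.
Averaging the two counts gives
\begin{multline}
\E\sum_tX_{t+1}\le\frac1{2Z^3}\sum_{s<t}\E\bigl[S_0(\sigma_{s,t}-Y_s^-)\\
+S_0(\sigma_{s,t}-E_{s,t})\bigr]+\sO(Z^3),\label{eq:store}
\end{multline}
where the error also covers the terms $s=t$.
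Now~\eqref{eq:block} follows from~\eqref{eq:over}, \eqref{eq:store}, \eqref{eq:key}, \eqref{eq:form}, and $\Gamma[y]\ge0$.

(2) A \emph{round} consists of $14m$ commands, with $Z^2$ idle slots inserted after the $j$th command for each $j\in\mathcal S$.
On $\mathcal I$, let $a^*$ consist of $\oB$ commands, then as many rounds as fit, and then commands in the remaining slots.
There are at least $Z^9/(2k)$ rounds.
In~\eqref{eq:form} with $\mathcal J=\mathcal I$, the nonzero entries of $y$ equal $1$, except on one translate of $\mathcal S$ per round, where they equal $1+Z^2$.
Different translates are more than $m$ apart. Hence
\begin{equation}
\sum_{s<t}\Gamma(\sigma_{s,t})\le-\frac{Z^{13}}{8k}+\sO(Z^{11}).\label{eq:neg}
\end{equation}

Fix $t\in\mathcal I$.
Its \emph{window} consists of $t$ and those of the preceding $(12\oB+1)(Z^2+1)$ slots that lie in $\mathcal I$.
Give small, medium, and large arrivals the weights $1$, $5$, and $6$.
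In each slot, an arrival of weight $j$ has probability $\sO(Z^{-j-2})$.
By a union bound over sets of at most $12$ arrivals, the probability that $E_t>0$ and the window has total weight at least $12$ is $\sO(Z^{-14})$.

Suppose that the total weight is at most $11$.
Either the window starts at the beginning of $\mathcal I$, or it contains more than $12\oB$ commands, one of which must find the battery empty.
In both cases, $L_t$ is the same as if the window had started empty.
The arrivals in the window total at most $13m=\oB$, unless they consist of one medium and one large arrival.
Indeed, the other maximal combinations are eleven small, one medium with six small, two medium with one small, and one large with five small. Therefore
\[
\E L_t\le2Z^{-15}\sum_{s<t}S_1(\sigma_{s,t})+\sO(Z^{-14}).
\]
Considering the windows whose only arrival is a small one, we also get
\[
\E X_{t+1}\ge\bigl(1-\sO(Z^{-1})\bigr)Z^{-3}\sum_{s<t}S_0(\sigma_{s,t}).
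\]
Both sums over $s$ are $\sO(Z^2)$. By~\eqref{eq:weights} and~\eqref{eq:neg},
\begin{align*}
\Psi(a^*)&\le\frac1{8Z^3}\sum_{s<t}\Gamma(\sigma_{s,t})+\sO(Z^9)\\
&\le-\frac{Z^{10}}{64k}+\sO(Z^9),
\end{align*}
which proves (2).
\end{IEEEproof}

\begin{lemma}\label{le:merge}
Run two copies of the blind system with the same commands and arrivals, from levels $x\le x'$.
They stay ordered.
The upper copy has at least as much overflow in every slot, and at most $x'-x$ more in total.
The expected number of slots in which the copies differ is $\sO(Z^3)$, uniformly in the schedule.
\end{lemma}

\begin{IEEEproof}
The recursion is monotone, the difference of the levels never increases, and each extra unit of overflow lowers it by one.
This proves the first two claims.

Suppose that the copies do not merge during some interval.
Then the lower copy never overflows and the upper copy is never empty.
So the total arrival and the number of commands in the interval differ by at most $\oB$.

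Take an interval of $C\oB^2Z^3$ slots, and condition on the arrivals of size greater than $1$.
With probability at least $3/4$, they occupy at most half of the slots.
The number of unit arrivals is then binomial with variance at least $C\oB^2/4$.
It lies in a given set of $2\oB+1$ integers with probability $\bO(C^{-1/2})$.
For a large constant $C$, each such interval therefore merges the copies with probability at least $1/2$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:decode}}\label{pf:decode}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:decode}]
We first rewrite the cost.
A cycle of length $t$ saves $r(t)$ relative to the constant cost $\oD$.
Hence $\av c_t=\oD-\xi\av M_tr(\Delta_t)$.

Consider the battery chain under the greedy policy.
Two consecutive large arrivals fill the battery from any level.
So the chain has a unique stationary law $\mu$, and two copies of it merge in expected time at most $2Z^{16}$.
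Let $\rho:=1-\mu(0)\ge Z^{-3}$, and let $u$ solve
\[
u(x)+\rho=1\{x>0\}+\E u(\min\{(x-1)^++E_t,\oB\}).
\]
By coupling, $u(x)-u(x-1)\in[0,1]$ is the probability that one extra unit is eventually sent rather than lost to overflow.
Let $\ell(0):=0$ and, for $x\ge1$,
\begin{multline*}
\ell(x):=1-\E\bigl[u(\min\{x+E_t,\oB\})\\-u(\min\{x-1+E_t,\oB\})\bigr].
\end{multline*}
Two large arrivals destroy the extra unit, so $Z^{-16}\le\ell(x)\le1$.
Under any policy,
\begin{equation}
\E[M_t+u(B_{t+1})-u(B_t)]=\rho-\E[(1-A_t)\ell(B_t)].\label{eq:poisson}
\end{equation}
With $W:=r(\oD)$, define
\[
\Lambda_t:=W(1-A_t)\ell(B_t)+M_t(W-r(\Delta_t))\in[0,W]
\]
and $\Lambda(\pi):=\limsup\av\Lambda_t$. Then~\eqref{eq:poisson} gives
\begin{equation}
g(\pi)=\oD-\xi W\rho+\xi\Lambda(\pi).\label{eq:regret}
\end{equation}

Let $\Phi_b(a)$ be the value of $\E\sum_{t=1}^{\oD}\Lambda_t$ in the blind system with $\Delta_t=t$ and $X_1=\min\{b+E_0,\oB\}$.
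Let $\Phi_b^*:=\min_a\Phi_b(a)$.
Apply~\eqref{eq:poisson}, substitute $M_t=X_t-X_{t+1}+E_t-L_t$, and sum by parts.
Up to a term that does not depend on $a$, $\Phi_b(a)$ equals
\begin{multline}
\E\sum_{t=1}^{\oD}\bigl(r(t)L_t-d(t)X_{t+1}\bigr)\\
+W\,\E\bigl[X_{\oD+1}-u(X_{\oD+1})\bigr].\label{eq:parts}
\end{multline}
The function $x-u(x)$ has increments in $[0,1]$.

We claim that
\begin{equation}
\Phi_b(a)\ge\Phi_b^*+1\quad\text{if $a$ is not good}.\label{eq:bad}
\end{equation}
Let $a'$ agree with $a^*$ on $\mathcal I$ and with $a$ elsewhere.
We compare~\eqref{eq:parts}, divided by $t_0$, for the two schedules.
By Lemma~\ref{le:merge}, changing the level at a time after $t_0$ changes the expected storage terms by $\sO(Z^3)$.
The overflow and terminal terms are nondecreasing in that level and change by $\sO(Z^{12})$.

The slots before $\mathcal I$ contribute equally.
On $\mathcal I$, the schedule $a$ contributes at least $\Psi(a)-\sO(Z^3)$.
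Under $a'$, the first $\oB$ commands empty the battery without overflow, unless energy arrives meanwhile, which has probability $\sO(Z^{-3})$.
So $a'$ contributes at most $\Psi(a^*)+\sO(Z^9)$.
In the same way, $a'$ leaves $\mathcal I$ with an empty battery, except with probability $\sO(Z^{-3})$.
Its later contribution thus exceeds that of $a$ by at most $\sO(Z^9)$.
Altogether,
\[
\Phi_b(a)-\Phi_b(a')\ge t_0\bigl(Z^{10}/(200k)-\sO(Z^9)\bigr)\ge1,
\]
which proves~\eqref{eq:bad}.

Let $\pi^\circ$ follow a minimizer of $\Phi_b$ after the report $b$, and command at all ages above $\oD$, where then $\Lambda_t=0$.
Its success rate is at most $\xi$, so $\Lambda(\pi^\circ)\le\xi\oD^3$.
By~\eqref{eq:regret} and the assumption on $\pi$,
\begin{equation}
\Lambda(\pi)\le\Lambda(\pi^\circ)+\xi^2\le2\xi\oD^3.\label{eq:close}
\end{equation}
Both policies therefore idle with a nonempty battery in a fraction at most $2Z^{16}\xi\oD^3$ of the slots.

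Let $F$ take values in $[0,\oD^3]$, with $F(0)=0$.
The Poisson equation of the greedy chain for $F$ has a solution of span at most $2Z^{16}\oD^3$.
Telescoping it, as in~\eqref{eq:poisson}, shows that under either policy
\begin{equation}
\av M_tF(B_t)=\mu(F)+\bO(Z^{104}\xi).\label{eq:occ}
\end{equation}

After a success with report $b$ and schedule $a$, the expected sum of $\Lambda_t$ over the ages up to $\oD$ in the new cycle lies between $(1-\xi\oD)\Phi_b(a)$ and $\Phi_b(a)$.
Suppose that $\pi$ has no good schedule, and let $F(x):=\Phi^*_{x-1}$ for $x\ge1$.
By~\eqref{eq:bad} and~\eqref{eq:occ},
\begin{align*}
\Lambda(\pi)&\ge\xi\bigl(\mu(F)+\rho-\bO(Z^{104}\xi)\bigr),\\
\Lambda(\pi^\circ)&\le\xi\bigl(\mu(F)+\bO(Z^{104}\xi)\bigr).
\end{align*}
Since $\rho\ge Z^{-3}$ and $Z^{104}\xi=Z^{-6}$, this contradicts~\eqref{eq:close}.
\end{IEEEproof}

\section{Proofs of Main Results in Section~\ref{sec:ptas}}\label{sec:ptasproof}

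In this section, $x\lesssim y$ means that $x\le\epsilon^{-C}y$ for an absolute constant $C$. Let
\begin{gather*}
f(\delta):=\min\{\delta+1,\oD\},\qquad J^*:=g^*+1,\\
T_1:=(1+\chi)T_0,\qquad \kappa:=\epsilon\eta T_0/2.
\end{gather*}
Note that $1/\xi\le\eta T_0\lesssim\kappa$.
A policy is $\bO(\epsilon)$-optimal exactly when $g(\pi)\le g^*+\bO(\epsilon)J^*$.

\subsection{Proofs of Theorem~\ref{th:ptas} and Proposition~\ref{pr:greedy}}\label{pf:ptas}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ptas}]
Propositions~\ref{pr:greedy}--\ref{pr:mid} cover all instances, and their hypotheses can be tested in polynomial time.
Apply them with $\epsilon$ divided by a large absolute constant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:greedy}]
(1) A success saves at most $\oD$ in its own slot, and at most $\eta\oD$ in expectation in each of the next $\oD$ slots.
So every policy has cost between $\eta\oD-\epsilon(1+\eta\oD)$ and $\eta\oD$.

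(2) The battery is never empty, so the greedy policy succeeds whenever any policy could.

In the other cases, we may assume that $\oD>\epsilon T_0$.
By Lemma~\ref{le:basic} below, we may also assume that $\eta\oD\le4(1+\chi)\kappa/\epsilon^2$, and we have $\kappa\le J^*$.

(3) Realize the channel by marking each harvested unit independently with probability $\xi$.
A transmission succeeds if its unit is marked.
Send the oldest unit first, and discard the newest on overflow.
Run any policy $\pi$ and the greedy policy on the same arrivals, marks, and requests.
The greedy battery is never the fuller one.
It therefore accepts every unit that $\pi$ accepts, and sends it no later.

Consequently, if $\pi$ has a success in slots $s,\dots,t$, then so does the greedy policy, unless the battery of $\pi$ holds a marked unit at the start of slot $s$.
This event has probability at most $\chi$, since stored marks have not been observed, and it is independent of $R_t$.
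Now $\min\{\Delta_{t+1},\oD\}-1$ counts the $s\in(t-\oD+1,t]$ for which slots $s,\dots,t$ contain no success.
So the greedy cost is at most $g(\pi)+\chi\eta\oD\le g(\pi)+8\epsilon\kappa$.

(4) An empty battery accepts its whole arrival, and the long-run rate of accepted energy is at most $\eta$.
Hence $\av1\{B_t=0\}\le\eta/\lambda$.
Lemma~\ref{le:price} below, with $\gamma=\gamma_0$, gives $g^*\ge\gamma_0$.
It also bounds the greedy cost by $\gamma_0+\eta\oD\cdot\eta/\lambda\le\gamma_0+4\epsilon\kappa$.
\end{IEEEproof}

\begin{lemma}\label{le:basic}
Suppose that $\oD>\epsilon T_0$.

(1) Every policy satisfies $\kappa\le\eta\av f(\Delta_t)\le\av c_t+1$.

(2) From any state, the greedy policy succeeds in expected time at most $2T_1$, and idling fills the battery in expected time at most $2T_1$.

(3) If $\oD>\oD':=\lceil T_1/\epsilon\rceil$, then an $\bO(\epsilon)$-optimal threshold policy for the cap $\oD'$ is $\bO(\epsilon)$-optimal for the cap $\oD$.
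\end{lemma}

\begin{IEEEproof}
(1) The success rate is at most $1/T_0$, so the age is at most $\epsilon T_0$ in at most a fraction $\epsilon$ of the slots.
This gives the first inequality.
The second follows by summing
\begin{equation}
\E f(\Delta_{t+1})\le1+\E c_t+(1-\eta)\E f(\Delta_t).\label{eq:area}
\end{equation}

(2) Until a success, the expected number of nonempty slots is $1/(\eta\xi)$, and the expected number of transmissions is $1/\xi$.
The energy accepted meanwhile is at most the number of transmissions plus $\oB$.
So the expected number of empty slots is at most $(1/\xi+\oB)/\lambda\le T_1$.
The filling time has mean at most $2\oB/\lambda$ by Wald's identity.

(3) Raising the cap cannot lower $g^*$, and it adds at most $\eta\av(\Delta_t+1-\oD')^+$ to the cost of the policy.
By (2), a cycle that reaches age $\oD'$ contributes at most $4T_1^2$ in expectation to $\sum(\Delta_t+1-\oD')^+$.
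It has already contributed at least $\oD'^2/2$ to $\sum f(\Delta_t)$, computed with the cap $\oD'$.
The claim follows from (1).
\end{IEEEproof}

The next lemma solves the problem with unlimited but priced energy.

\begin{lemma}\label{le:price}
There are $\gamma_0\ge0$ and, for each $\gamma\in[\gamma_0,\eta\oD]$, a threshold $\tau(\gamma)\le\oD$, a price $p(\gamma)$, and a bounded function $v_\gamma$ with $v_\gamma(1)=0$, such that the following hold.

(1) Under any policy, given the full history before the request of slot $t$, the expectation of
\[
c_t+p(\gamma)M_t+v_\gamma(\Delta_{t+1})-v_\gamma(\Delta_t)
\]
is at least $\gamma$.
It equals $\gamma$ if $B_t>0$ and the threshold $\tau(\gamma)$ is used.
It is at most $\eta\oD$ if $B_t=0$.

(2) We have $\tau(\gamma_0)=1$, $p(\gamma_0)=0$, and
\begin{equation}
\eta(\tau(\gamma)-1)\le\gamma\le\eta f(\tau(\gamma))+1/\xi.\label{eq:tau}
\end{equation}

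(3) The functions $p(\gamma)$ and $v_\gamma(\delta)$ are continuous and nondecreasing in $\gamma$, with slopes at most $(1+\xi\gamma)/\eta$ and $\gamma/\eta$, respectively.
\end{lemma}

\begin{IEEEproof}
Let $w(\delta)$ be the expected greedy cost, with unlimited energy, from age $\delta$ through the next success:
\[
w(\delta)=\eta\xi+\eta(1-\xi)f(\delta)+(1-\eta\xi)w(\delta+1).
\]
The cost of postponing this behavior by one slot is
\begin{align*}
\phi(\delta)&:=\eta f(\delta)+w(\delta+1)-w(\delta)\\
&=\eta f(\delta)+\eta(1-\xi)\sum_{i=0}^{\oD-f(\delta)-1}(1-\eta\xi)^i.
\end{align*}
It is nondecreasing, lies between $\eta f(\delta)$ and $\eta f(\delta)+1/\xi$, and equals $\eta\oD$ for $\delta\ge\oD-1$.
Put $\gamma_0:=\phi(0)=\eta\xi w(1)$, $\tau(\gamma):=\min\{\delta\ge1:\phi(\delta)\ge\gamma\}$, and
\begin{align*}
v_\gamma(\delta)&:=w(\delta)-w(1)+\sum_{1\le j<\delta}(\gamma-\phi(j))^+,\\
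p(\gamma)&:=\frac{\gamma-\gamma_0}\eta+\xi\sum_{j\ge1}(\gamma-\phi(j))^+.
\end{align*}
Let $\Delta_t=\delta$.
If a request would cause no transmission, the expectation in (1) is $\max\{\gamma,\phi(\delta)\}$.
If it would cause one, the expectation is
\[
\gamma+(\gamma-\phi(\delta))^++\eta\xi\sum_{j>\delta}(\gamma-\phi(j))^+.
\]
This proves (1), and (2) and (3) follow from the definitions.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:large}}\label{pf:large}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:large}]
By Lemma~\ref{le:basic}(3), we may assume that $\eta\oD\lesssim(1+\chi)\kappa$.
Choosing a threshold after each report is a semi-Markov decision problem with $\oB$ states and $\oD$ actions.
Its data solve linear systems of polynomial size.
It is unichain, because $P\{E_t=0\}>0$ makes the report $0$ reachable from every state.
Linear programming thus finds the best threshold policy in polynomial time~\cite{puterman}.
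By Remark~\ref{re:hind}, it remains to show that thresholds chosen with hindsight can nearly match an arbitrary policy $\pi'$.

Simulate $\pi'$ on the same arrivals and requests, with its own channel states, and mark its variables with a prime.
Let $\varrho\le1/8$ be chosen later.
The factors hidden by $\lesssim$ will not depend on $\varrho$ or $\chi$.
Define a credit by $y_1:=0$ and
\[
y_{t+1}:=\min\{y_t-M_t+(1-\varrho)M_t',\varrho\oB\}.
\]
Induction gives $B_t\ge y_t+(1-\varrho)B_t'$.
In particular, $y_t\le0$ whenever $B_t=0$.

Let $u(y)$ equal $\eta\oD+\kappa$ for $y\le0$ and $\gamma_0+\kappa$ for $y\ge\varrho\oB-1$, with $\ln u$ linear in between.
The absolute value $\beta$ of this slope satisfies
\[
\beta/\xi\lesssim\frac{\ln(2+\chi)}{\varrho\chi-1}.
\]
We will take $\varrho$ to be a fixed power of $\epsilon$, and then $c_1$ so large that $\beta\le\varrho\xi$.
Put $u_t:=u(y_t)$, $\gamma_t:=u_t-\kappa$, and $p_t:=p(\gamma_t)$.
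Let $\hat u_t$ be the value of $u$ at the first slot of the current cycle, which is known in hindsight.
In this cycle, use the threshold $\tau=\tau(\hat\gamma_t)$, where
\[
\hat\gamma_t:=\min\{\hat u_t-\kappa+\epsilon\kappa,\eta\oD\}.
\]
Then $\hat\gamma_t\le\hat u_t\lesssim\hat\gamma_t$. Let $U:=\av\hat u_t$.

By~\eqref{eq:tau}, the expected length of the cycle is at least
\[
\tau-1+1/(\eta\xi)\ge\hat\gamma/(3\eta)\gtrsim\hat u/\eta.
\]
So the cycle contributes $\gtrsim\hat u^2/\eta$ to $\sum\hat u_t$ in expectation.
Moreover, the average of $f(\Delta_t)$ over the cycle is at least $f(\tau)/2$.
By~\eqref{eq:tau} and Lemma~\ref{le:basic}(1),
\begin{equation}
U\lesssim\av c_t+1.\label{eq:U}
\end{equation}

A cycle has a $(j+1)$th transmission with probability $(1-\xi)^j$, and in that slot $u_t\le\hat ue^{\beta j}$.
Summing over $j$ and using $\beta\le\varrho\xi$, we obtain
\begin{equation}
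\av M_tu_t^2\lesssim\frac{\eta U}\xi,\qquad \av M_t(u_t^2-\hat u_t^2)^+\lesssim\frac{\varrho\eta U}\xi.\label{eq:mom}
\end{equation}
The sequence $u_t^2$ is bounded, and it increases only at transmissions, by $\bO(\beta u_t^2)$ each time. Hence
\begin{equation}
\av|u_{t+1}^2-u_t^2|\lesssim\varrho\eta U.\label{eq:var}
\end{equation}
By Lemma~\ref{le:price}(3), a change of $x$ in $u^2$ changes $v_\gamma$ by at most $|x|/\eta$, and changes $p$ by $\lesssim\xi|x|/\eta$.
In particular, $\av p_tM_t\lesssim U$.

Apply Lemma~\ref{le:price}(1) to $\pi'$ with $\gamma=\gamma_t$, and use~\eqref{eq:var} to telescope. This gives
\begin{equation}
\av\gamma_t-\av(c_t'+p_tM_t')\lesssim\varrho U.\label{eq:virt}
\end{equation}

Next, apply it to our policy with $\gamma=\hat\gamma_t$.
The sum telescopes exactly, because $v_\gamma(1)=0$.
Since $\gamma_t=\eta\oD$ in every empty slot,
\begin{multline*}
\av(c_t+p(\hat\gamma_t)M_t)\le\av\gamma_t+\epsilon\kappa\\
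+\av1\{B_t>0\}(\hat u_t-u_t)^+.
\end{multline*}
Here $(\hat u_t-u_t)^+$ is at most the sum of $|u_{s+1}^2-u_s^2|/\hat u_t$ over the earlier slots $s$ of the cycle.
After any slot, the expected number of nonempty slots left in the cycle is at most $\tau+1/(\eta\xi)\lesssim\hat u/\eta$.
So the last average is $\lesssim\varrho U$, by~\eqref{eq:var}.
By~\eqref{eq:mom}, we also have $\av M_t(p_t-p(\hat\gamma_t))^+\lesssim\varrho U$. Therefore
\begin{equation}
\av(c_t+p_tM_t)-\av\gamma_t-\epsilon\kappa\lesssim\varrho U.\label{eq:real}
\end{equation}

Finally, the credit is clipped only when $p_t=0$. Thus
\begin{multline*}
p_t\bigl((1-\varrho)M_t'-M_t\bigr)\\
\le\int_{y_t}^{y_{t+1}}p(u(y)-\kappa)\,dy+|p_{t+1}-p_t|.
\end{multline*}
The integrals telescope to a quantity that is bounded above.
With~\eqref{eq:var} and $\av p_tM_t\lesssim U$, this gives $\av p_t(M_t'-M_t)\lesssim\varrho U$.
Adding~\eqref{eq:virt} and~\eqref{eq:real}, and using~\eqref{eq:U}, we get
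\[
\av c_t-\av c_t'-\epsilon\kappa\lesssim\varrho(\av c_t+1).
\]
It remains to take for $\varrho$ a sufficiently high power of $\epsilon$, and to let $g(\pi')$ tend to $g^*$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:mid}}\label{pf:mid}

Let $T_2:=\lceil T_1/\epsilon\rceil$ and $T:=\lceil T_2^2/(\epsilon^3T_0)\rceil$.
The hypotheses imply
\begin{equation}
1\lesssim\chi\lesssim1,\quad T\lesssim\oD,\quad \eta T\lesssim\kappa,\quad\lambda\xi T\lesssim1.\label{eq:scales}
\end{equation}
For $0\le t\le T$ and $0\le b\le\oB$, let $V(t,b)$ be the least expected cost of slots $t+1,\dots,T$ after a success with report $b$ in slot $t$.
The value $b=\oB$ stands for a battery known to be full.
A \emph{cycle rule} decides whether to answer a request with a command, given the age and the earlier command slots of the cycle.

Fix a large integer $n$ and let $s:=\lceil\oB/n\rceil$.
The \emph{coarse model} has capacity $s\lfloor\oB/s\rfloor$.
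Each arrival is rounded at random, without bias, to a neighboring multiple of $s$.
Only every $s$th command of a cycle is executed.
If the battery is not empty, this command removes $s$ units and succeeds with probability $1-(1-\xi)^s$.
The coarse battery has at most $n+1$ levels, and the two models have the same cycle rules.

For a cycle rule $\alpha$ started from $(t,b)$, let $C_\alpha(t,b)$ be the expected cost through the next success, or through slot $T$ if there is none, plus the expected value of $V$ at that success.
Let $C'_\alpha(t,b)$ be the same quantity, with the same function $V$, for the coarse model started from $s\lfloor b/s\rfloor$.

\begin{IEEEproof}[Proof of Proposition~\ref{pr:mid}]
By Lemmas~\ref{le:V} and~\ref{le:coarse} below, there is an $\omega$ with $\eta T^2/n\le\omega\lesssim\eta T^2/\sqrt n$ that bounds both $|C_\alpha-C'_\alpha|$ and $|V(t,b)-V(t,s\lfloor b/s\rfloor)|$.
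In either model, the expected number of cycles up to slot $T$ is at most $1+\xi(\oB+\lambda T)\lesssim1$.
Since $V=\min_\alpha C_\alpha$, the function $V$ satisfies the optimality equation of the coarse model up to $\omega$.
Telescoping over cycles shows that the coarse optimal value $V'$ satisfies $|V'-V|\lesssim\omega$.

We solve the coarse problem by backward induction.
For each slot, age, command count modulo $s$, and belief in a grid, keep one continuation plan together with its vector of costs over the hidden levels.
This plan is the best, for that belief, among those formed from one action and the plans kept for the next slot.
All costs are $\bO(\eta T^2)$.
If every belief is within $\ell_1$-distance $1/(nT)$ of the grid, then each backward step loses $\bO(\eta T/n)$.
Such a grid has $(nT)^{\bO(n)}$ points.
We thus obtain plans that are within $\bO(\omega)$ of $V'$ from every post-update state.

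After a success $(t,b)$ in the real model, use the first cycle rule $\alpha$ of the plan for $(t,s\lfloor b/s\rfloor)$.
The bounds above give $C_\alpha(t,b)-V(t,b)\lesssim\omega$.
Telescoping once more, this finite-horizon policy exceeds $V(0,\oB)$ by $\lesssim\omega\lesssim\kappa T/\sqrt n$.
For a suitable $n=\mathrm{poly}(1/\epsilon)$, its cost from $(0,\oB)$ is therefore at most $T(g^*+\epsilon\kappa)$, by Lemma~\ref{le:V}.

The periodic policy has period $Q:=2T_2+T$.
It is greedy for $T_2$ slots and idles for $T_2$ slots.
It then runs the finite-horizon policy from $(0,\oB)$ for $T$ slots, which we call the main part.
By Lemma~\ref{le:basic}(2), from any state, the greedy part contains a success and the idle part fills the battery, except with probability $2^{-\Omega(1/\epsilon)}$.
In particular, the expected age is always $\bO(Q)$.
The exceptional event thus adds at most $2^{-\Omega(1/\epsilon)}\bO(\eta Q^2)\le\epsilon\kappa T$ to the expected cost of the main part and the following $2T_2$ slots.

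Outside this event, let $\tilde\Delta_t$ be the age assumed by the finite-horizon policy.
Let $\delta_1$ be the length of its first cycle, truncated at $T$, and let $\delta_2$ be its final age.
The true age exceeds $\tilde\Delta_t$ only in the first cycle, by at most $2T_2$, and this matters in at most $f(\delta_1)$ slots.
In the $2T_2$ slots after the main part, the age is at most $\delta_2+4T_2$.
The expected additional cost is therefore at most
\[
2\eta T_2\bigl(\E f(\delta_1)+\E f(\delta_2)+4T_2\bigr).
\]
Each $f(\delta_i)^2$ is $\bO(\sum f(\tilde\Delta_t))$, with the sum over the main part, and~\eqref{eq:area} gives $\eta\,\E\sum f(\tilde\Delta_t)=\bO(TJ^*)$.
By the Cauchy--Schwarz inequality and the choice of $T$, the additional cost is
\[
\bO\bigl(T_2\sqrt{\eta TJ^*}+\eta T_2^2\bigr)=\bO(\epsilon TJ^*).
\]
The policy is thus $\bO(\epsilon)$-optimal.
By~\eqref{eq:scales}, its period and the time needed to compute it are $N^{\mathrm{poly}(1/\epsilon)}$.
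\end{IEEEproof}

\begin{lemma}\label{le:V}
We have $V(0,\oB)\le Tg^*$ and
\[
|V(t,b)-V(t',b')|=\bO\bigl(\eta T|t-t'|+\eta T^2\xi|b-b'|\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Take any reference policy and any window of $T$ slots.
A system that starts full, at age $1$, can privately sample the reference history before the window.
It can then issue the reference commands, on common arrivals, requests, and channel states.
Its battery is never the lower one, so each of its failures is a reference failure.
At each of its successes, hindsight reveals the reference outcome.
The imitation is therefore feasible, and it costs no more.
Averaging over windows and using Remark~\ref{re:hind} proves the first claim.

In the same way, a system started from $b'$ can imitate an optimal policy started from $b$, until exactly one of them succeeds.
The distance between the two levels never increases, and it drops by one whenever exactly one of them transmits.
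So the imitation breaks down with probability at most $\xi|b-b'|$.
The expected cost after a breakdown is $\bO(\eta T^2)$, since $\eta T\ge1$.
Finally, one more slot of horizon adds between $0$ and $\eta(T+1)$ to $V$.
\end{IEEEproof}

\begin{lemma}\label{le:coarse}
For all $\alpha$, $t$, and $b$, we have $|C_\alpha(t,b)-C'_\alpha(t,b)|\lesssim\eta T^2/\sqrt n$.
Moreover, either $s=1$ or $\xi s\lesssim1/n$.
\end{lemma}

\begin{IEEEproof}
If $s=1$, the models coincide.
Otherwise, $s\le2\oB/n$, and so $\xi s\lesssim1/n$.

Given the requests, let $(a_j)$ be the commands that $\alpha$ issues when no success occurs.
Run both batteries under these commands through slot $T$.
In the real model, let $D_j$ be the energy sent through slot $j$.
Let $I_j$ be the energy accepted before slot $j$, including $b$. Then
\begin{align*}
D_j&=\min\{D_{j-1}+a_j,I_j\},\\
I_{j+1}&=\min\{I_j+E_j,D_j+\oB\}.
\end{align*}
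The coarse quantities $D_j'$ and $I_j'$ obey the same recursions, with the coarse capacity, the rounded arrivals $E_j'$, and commands of size $s$. Put
\begin{align*}
\Xi&:=s+\max_j\Bigl|\sum_{t\le i\le j}(E_i'-E_i)\Bigr|,\\
\Sigma&:=\oB+\sum_i(E_i+E_i').
\end{align*}

Unrolling the recursions expresses each of the four quantities as a minimum over paths.
A path alternately sums arrivals and commands over consecutive intervals, and pays the capacity at every second switch.
A minimizing path therefore has $\bO(\Sigma/\oB)$ intervals.
Its value changes by $\bO(\Xi)$ per interval when we pass to the other model. Hence
\[
\vartheta:=\max_j\bigl(|D_j-D_j'|+|I_j-I_j'|\bigr)=\bO(\Xi\Sigma/\oB).
\]
Each rounding error has variance at most $s\lambda$, so Doob's inequality gives $\E\Xi^2=\bO(s^2+s\lambda T)$.
By~\eqref{eq:scales}, $\E\Sigma^2\lesssim\oB^2$, and thus $\xi\E\vartheta\lesssim1/\sqrt n$.

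Let $G\ge1$ be an independent geometric variable with parameter $\xi$.
The success slots of the two models can be realized as the first $j$ with $D_j\ge G$ and the first $j$ with $D_j'\ge G$.
The event that exactly one model has succeeded by the end of slot $j$ has probability at most $\xi\E\vartheta$.
It is independent of $E_j$ and $R_{j+1}$.

Summing over $j$ gives three bounds in expectation.
The success slots, truncated at $T$, differ by at most $T\xi\E\vartheta$.
The cycle costs differ by $\bO(T+\eta T^2\xi\E\vartheta)$.
On the event that both models succeed, the reports differ by at most $s+\E\vartheta+\lambda T\xi\E\vartheta$.
The claim now follows from Lemma~\ref{le:V}, \eqref{eq:scales}, and $T\le\eta T^2\xi$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

For one sensor on a packet-drop channel, with the arrival distribution and the success probability given as input, near-optimal control with pBSI can be computed in polynomial time at every fixed accuracy.
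Unless $\mathrm{P}=\mathrm{NP}$, a deterministic stationary or periodic policy cannot be computed in polynomial time at every inverse-polynomial accuracy.
The same instances are easy with eBSI, so the hardness is caused by the hidden battery.

Several questions remain.
The reduction needs a small success probability and many arrival sizes, so it leaves open the exact complexity for a fixed $\xi<1$ and for Bernoulli or Poisson arrivals.
It also concerns finding a policy, rather than computing only the number $g^*$.
The approximation scheme has a large exponent and is not meant to replace the CN policy in practice.
It would be useful to know whether the exponent can be made independent of $\epsilon$.

\end{document}
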